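\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\rank}{\operatorname{rank}}

\title{Beyond Lie PCA:\ How many tangent spaces\\ determine a symmetry group?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie PCA recovers the Lie algebra of linear symmetries of a manifold in $\R^d$ from at most $d^2$ generic points and their tangent spaces.
We ask how far any other estimator can lower this number.
For compact symmetric manifolds, every estimator needs $d^2-d$ samples.
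For a manifold that is known up to a linear transformation, the worst case is $d^2/8+O(d)$, and a homogeneous manifold attains it.
By contrast, a single estimator learns every compact homogeneous manifold from at most $3d/2+1$ samples, and no estimator can do so with fewer than $d$.
\end{abstract}

\section{Introduction}

A matrix $A$ generates symmetries of a closed submanifold $M\subseteq\R^d$ exactly when the vector field $x\mapsto Ax$ is tangent to $M$.
Each point of $M$, together with its tangent space, therefore supplies linear equations for the symmetry Lie algebra.
Cahill, Mixon and Parshall~\cite{CMP} turned these equations into a spectral method called Lie PCA.
They bounded its sample complexity from below by a dimension count, and they computed it exactly for subspaces and quadrics.
For instance, Lie PCA needs $\binom{d+1}{2}$ samples to learn the symmetries of an ellipsoid.

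The same equations have since appeared in several places.
Moskalev et al.~\cite{LieGG} used them to extract symmetries from neural networks, and studied the required sample size experimentally.
Biaggi et al.~\cite{BDGMM} solve them at $d^2$ random points to compute the symmetries of a parametrized variety.
Ennes and Tinarrage~\cite{ET} specialized to orbits of compact groups, for which they round the output of Lie PCA to a Lie algebra and prove stability guarantees.
Each of these works analyzes a particular algorithm.
For finite groups, Mixon and Vose~\cite{MV} asked instead how many generic orbits determine the group at all.

In this paper, we ask the analogous question for points and tangent spaces.
The lower bound in~\cite{CMP} does not answer it, since that bound concerns one linear system.
We keep the noiseless model of~\cite[Section~3]{CMP} and allow any measurable estimator.
Table~\ref{table} summarizes the results.
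Without prior information, Lie PCA is optimal to first order.
Neither compactness nor homogeneity alone removes the quadratic dependence on $d$, but together they make it linear, even when the group and its representation are unknown.
When $M$ is known up to a linear transformation, the worst case is governed by the \emph{defect} of $M$, which is the codimension of the union of its normal spaces.

\begin{table}[h]
\caption{Worst-case number of samples needed by the best estimator\label{table}}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}\hline
Prior information about $M$ & Lower bound & Upper bound\\\hline\hline
compact with a continuous symmetry & $d^2-d$ & $d^2-1$ (Lie PCA)\\
known up to $\GL(d)$, $d\geq6$ & $\frac18(d-2)^2$ & $\frac18(d+3)^2+\frac32$\\
\quad and of defect $\delta$, $1\leq\delta\leq\frac{d-1}{2}$ & $\frac12(\delta+2)(d-\delta-4)$ & $\frac12(\delta+2)(d-\delta+1)+\frac32$\\
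\quad and compact & $d$ & $\frac32d+\frac12$\\
compact and homogeneous & $d$ & $\frac32d+1$\\\hline
\end{tabular}
\end{center}
\end{table}

Section~2 reduces the problem to interpolation with double zeros and derives our estimator.
Section~3 proves the upper bounds, and Section~4 constructs the examples behind the lower bounds.
Section~5 shows that the linear bound cannot be reached just by constraining Lie PCA to output a Lie algebra, and Section~6 lists what remains open.

\section{Derivation of the estimator}

Throughout, $d\geq3$, and a \textbf{manifold in $\R^d$} is a closed subset that is a connected real analytic submanifold of dimension strictly between $0$ and $d$.
We use two standard facts about analytic functions~\cite{KP}.
First, a nonzero analytic function on a connected domain vanishes only on a null set.
Consequently, an analytic family of linear maps over such a domain has maximal rank almost everywhere, and two distinct manifolds in $\R^d$ of the same dimension meet in a null subset of each.
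Second, a set that is locally cut out by finitely many analytic equations is a countable union of connected analytic submanifolds.

Following~\cite{CMP}, let $\Sym(M)$ be the group of all $Z\in\GL(d)$ with $ZM=M$, and let $\sym(M)$ be its Lie algebra.
The flow of a vector field tangent to a closed submanifold preserves that submanifold, and so
\begin{equation}
\label{eq.sym}
\sym(M)=\{A\in\R^{d\times d}:Ax\in T_xM\text{ for every }x\in M\}.
\end{equation}
We call $M$ \textbf{homogeneous} if the identity component of $\Sym(M)$ is transitive on $M$, and we write $[M]:=\{ZM:Z\in\GL(d)\}$.

An \textbf{estimator} is a Borel map that takes $n$ pairs, each consisting of a point and a subspace of $\R^d$, to a subspace of $\R^{d\times d}$.
It \textbf{learns} a class $\mathcal{C}$ of manifolds if for every $M\in\mathcal{C}$, it takes $\{(x_i,T_{x_i}M)\}_{i\in[n]}$ to $\sym(M)$ for almost every $\{x_i\}_{i\in[n]}\in M^n$.
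Let $n^\bullet(\mathcal{C})$ be the least $n\geq1$ for which some estimator learns $\mathcal{C}$.
For example, with exact tangent spaces, Lie PCA succeeds precisely when
\begin{equation}
\label{eq.kernel}
\{A\in\R^{d\times d}:Ax_i\in T_{x_i}M\text{ for every }i\in[n]\}
\end{equation}
equals $\sym(M)$.
Until this happens, almost every new sample lowers the dimension of \eqref{eq.kernel}, so $d^2-\dim\sym(M)$ samples suffice.

To do better, we ask which deformations of $M$ leave the data unchanged.
A \textbf{family} is an analytic map $\Psi\colon\Theta\times P\to\R^d$, where $\Theta$ is an open subset of a Euclidean space and $P$ is a connected analytic manifold, such that each $\Psi(\theta,\cdot)$ is a local diffeomorphism onto a manifold $M_\theta$ in $\R^d$.
Its \textbf{data map} is defined on $\Theta\times P^n$ by
\[
D(\theta,u):=\big\{\big(\Psi(\theta,u_i),\,T_{\Psi(\theta,u_i)}M_\theta\big)\big\}_{i\in[n]}.
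\]
The \textbf{normal velocity} at $\theta$ in a direction $\dot\theta$ is
\[
\nu_{\dot\theta}(v):=\partial_\theta\Psi(\theta,v)\,\dot\theta \mod T_{\Psi(\theta,v)}M_\theta,
\qquad v\in P.
\]
When convenient, we identify the quotient $\R^d/T_xM$ with the normal space $N_xM$.
A \textbf{double zero} of $\nu_{\dot\theta}$ is a point at which it vanishes along with its first derivatives.
We call $(\theta,u)\in\Theta\times P^n$ \textbf{rigid} if every normal velocity at $\theta$ with double zeros at $u_1,\ldots,u_n$ is identically zero.

\begin{lemma}
\label{lem.velocity}
The following hold for every family.
\begin{itemize}
\item[(a)]
The kernel of $dD(\theta,u)$ contains $(\dot\theta,\dot u)$ for some $\dot u$ if and only if $\nu_{\dot\theta}$ has a double zero at every $u_i$.
\item[(b)]
If $\nu_{\theta'(s)}\equiv0$ at every point of a smooth path $\theta(s)$, then $M_{\theta(s)}$ does not depend on $s$.
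\end{itemize}
\end{lemma}

\begin{proof}
We may take $n=1$.
Put $x:=\Psi(\theta,u_1)$, and use affine coordinates in $T_xM_\theta\times N_xM_\theta$ centered at $x$.
By the inverse function theorem, we may reparametrize $P$ near $u_1$, in a way that depends on the parameter, so that $\Psi(\theta,v)=(v,g(\theta,v))$ for all nearby parameters.
This changes $\partial_\theta\Psi$ only by tangent vectors.
In these coordinates, $\nu_{\dot\theta}=\partial_\theta g\,\dot\theta$ and $D=(v,g,\partial_vg)$.
Hence $dD(\dot\theta,\dot v)=0$ if and only if $\dot v=0$, $\nu_{\dot\theta}(0)=0$ and $\partial_v\nu_{\dot\theta}(0)=0$, which gives (a).
In the setting of (b), the function $g(\theta(s),\cdot)$ is locally constant in $s$.
The manifolds for nearby values of $s$ then share an open piece, and so they coincide.
\end{proof}

We will see that only countably many manifolds fit given data rigidly.
A familiar device then applies: one held-out sample eliminates all of the wrong candidates.
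This leads to Algorithm~\ref{alg}, which we offer as an estimator and not as an efficient procedure.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Samples $\{(x_i,T_i)\}_{i\in[n+1]}$ and a countable list of families}
\KwResult{Estimate of $\sym(M)$}
From each family, collect every $M_\theta$ for which some rigid $(\theta,u)$ satisfies $D(\theta,u)=\{(x_i,T_i)\}_{i\in[n]}$.\\
Discard every $M_\theta$ that does not contain $x_{n+1}$.\\
Output $\sym(M_\theta)$ for a remaining $M_\theta$, or $\{0\}$ if none remains.
\caption{Rigid fitting\label{alg}}
\end{algorithm}

\begin{lemma}
\label{lem.upper}
Fix a countable list of families.
Suppose every $M\in\mathcal{C}$ equals $M_\theta$ for some family in the list and some $\theta$ such that $(\theta,u)$ is rigid for almost every $u\in P^n$.
Then $n^\bullet(\mathcal{C})\leq n+1$.
\end{lemma}

\begin{proof}
Fix a family, and let $R\subseteq\Theta\times P^n$ be its set of rigid points.
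Let $J(\theta,u)$ be the linear map that sends $\dot\theta$ to the values and first derivatives of $\nu_{\dot\theta}$ at $u_1,\ldots,u_n$.
Let $\Gamma(\theta)$ be the quadratic form $\dot\theta\mapsto\int_{P_0}\|\nu_{\dot\theta}\|^2$, where $P_0$ is a closed coordinate ball in $P$.
Both depend analytically on their arguments, and $\ker\Gamma=\{\dot\theta:\nu_{\dot\theta}\equiv0\}\subseteq\ker J$.
Thus,
\[
R=\bigcup_{k\geq0}\{\rank\Gamma\leq k\}\cap\{\rank J\geq k\}.
\]
Each term is cut out by analytic equations in an open set.
It follows that $R$ is $\sigma$-compact, and that its intersection with any fiber of $D$ is a countable union of connected submanifolds.
Along a smooth path in one of these, the normal velocity has a double zero at every $u_i$ by Lemma~\ref{lem.velocity}(a), and so it vanishes identically by rigidity.
By Lemma~\ref{lem.velocity}(b), $M_\theta$ is constant on each of these submanifolds.
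Hence the first step of Algorithm~\ref{alg} always collects at most countably many manifolds.

Now take $M\in\mathcal{C}$.
For almost every $\{x_i\}_{i\in[n]}$, the collection includes $M$.
Every other member has the same dimension as $M$, and therefore meets $M$ in a null set.
For almost every $x_{n+1}\in M$, only $M$ survives the second step.

It remains to make the last step measurable.
The set of pairs (input, surviving $\theta$) is $\sigma$-compact because each $R\times P$ is.
By the Arsenin--Kunugui theorem~\cite[Theorem~18.18]{Kechris}, a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel selection.
Finally, $\theta\mapsto\sym(M_\theta)$ is Borel, since by \eqref{eq.sym}, $\sym(M_\theta)$ is the kernel of the quadratic form $A\mapsto\int_{P_0}\operatorname{dist}(A\Psi(\theta,v),T_{\Psi(\theta,v)}M_\theta)^2\,dv$, which is continuous in $\theta$.
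\end{proof}

The next lemma provides a converse.

\begin{lemma}
\label{lem.lower}
Let $n\geq1$.
\begin{itemize}
\item[(a)]
Consider a family with members in $\mathcal{C}$ for which $\sigma(\theta):=\sym(M_\theta)$ is a smooth map into a Grassmannian.
Suppose that for every $(\theta,u)$ in a nonempty open subset of $\Theta\times P^n$, there is a direction $\dot\theta$ with $d\sigma(\dot\theta)\neq0$ such that $\nu_{\dot\theta}$ has a double zero at every $u_i$.
Then $n^\bullet(\mathcal{C})>n$.
\item[(b)]
Let $M$ be homogeneous.
Suppose that for all $x_1,\ldots,x_n\in M$, there is $B\notin\sym(M)$ such that $x\mapsto Bx\bmod T_xM$ has a double zero at every $x_i$.
Then $n^\bullet([M])>n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)
Suppose an estimator $\hat\sigma$ learns $\mathcal{C}$ from $n$ samples.
By Fubini's theorem, $\sigma=\hat\sigma\circ D$ almost everywhere on $\Theta\times P^n$.
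The given open set has a nonempty open subset on which $D$ has constant rank, and so it contains a box with coordinates $(\alpha,\beta)$ on which $D$ is an immersion of $\alpha$ alone.
On this box, the continuous map $\sigma$ agrees almost everywhere with a function of $\alpha$, so it does not depend on $\beta$.
Thus $d\sigma$ vanishes on $\ker dD$, and Lemma~\ref{lem.velocity}(a) gives a contradiction.

(b)
Put $\mathfrak{g}:=\sym(M)$ and $\Psi(Z,x):=Zx$, so that $\sigma(Z)=Z\mathfrak{g}Z^{-1}$.
The normal velocity in the direction $ZB$ has the required double zeros, so by (a), it suffices to show that $d\sigma(ZB)\neq0$.
Otherwise $[B,\mathfrak{g}]\subseteq\mathfrak{g}$.
For every $g$ in the identity component of $\Sym(M)$, we then have $g^{-1}Bg\in B+\mathfrak{g}$, and so $Bgx_1\in gT_{x_1}M=T_{gx_1}M$.
Homogeneity and \eqref{eq.sym} now give $B\in\mathfrak{g}$, a contradiction.
\end{proof}

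\section{Sample complexity of the estimator}

The \textbf{normal bundle} of a manifold $M$ in $\R^d$ is
\[
\Lambda:=\{(x,z):x\in M,~z\in N_xM\}.
\]
This is a connected analytic manifold of dimension $d$, whatever the dimension of $M$.
Put $\pi(x,z):=z$, and define the \textbf{defect} of $M$ by
\[
\delta(M):=d-\max_{q\in\Lambda}\rank d\pi(q).
\]
This is an affine version of the dual defect from projective geometry, and it is constant on $[M]$.
Every compact $M$ has defect zero.
Indeed, each $z\in\R^d$ is normal to $M$ at a maximizer of $x\mapsto z^\top x$, so $\pi$ is onto, and Sard's theorem applies.

\begin{theorem}
\label{thm.upper}
Let $M$ be any manifold in $\R^d$.
\begin{itemize}
\item[(a)]
If $\delta(M)=0$, then $n^\bullet([M])\leq\frac32d+\frac12$.
\item[(b)]
If $\delta(M)=\delta$ with $1\leq\delta\leq\frac{d-1}{2}$, then $n^\bullet([M])\leq\frac12(\delta+2)(d-\delta+1)+\frac32$.
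\item[(c)]
In all cases, $n^\bullet([M])\leq\frac18(d+3)^2+\frac32$.
\end{itemize}
\end{theorem}

To prove this, we encode a normal velocity $\nu$ as the function $(x,z)\mapsto z^\top\nu(x)$ on $\Lambda$.
For linear deformations, these functions form the space
\[
W_{\mathrm{lin}}:=\{(x,z)\mapsto z^\top Bx:B\in\R^{d\times d}\}.
\]
Given a finite-dimensional space $V$ of analytic functions on $\Lambda$ and a tuple $p\in\Lambda^k$, put
\[
V(p):=\{f\in V:df(p_i)=0\text{ for every }i\in[k]\},
\qquad
t(V):=\max_{q\in\Lambda}\,\dim\{df(q):f\in V\}.
\]
Note that $t(V)\leq d$.
The proof plays two lemmas against each other.
The first says that if critical points can be prescribed at many places, then some subspace $V$ is large compared to $t(V)$.
The second says that $W_{\mathrm{lin}}$ has no such subspace.

The first lemma adapts the stationarity argument that {\AA}dlandsvik~\cite{Adlandsvik} and Blomenhofer and Casarotti~\cite{BC} used for secant varieties.
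The bounds in~\cite{BC} assume an irreducible group representation.
We do not have one, and the second lemma takes its place.

\begin{lemma}
\label{lem.stationary}
Let $W\neq\{0\}$ be a finite-dimensional space of analytic functions on $\Lambda$ that contains no nonzero constant, and let $n$ be the least integer such that $W(p)=\{0\}$ for some $p\in\Lambda^n$.
Then $W(p)=\{0\}$ for almost every $p\in\Lambda^n$, and some nonzero subspace $V\subseteq W$ satisfies
\begin{equation}
\label{eq.count}
n\leq\frac{\dim V}{t}+\frac{t-1}{2},
\qquad t:=t(V).
\end{equation}
\end{lemma}

\begin{proof}
If $W(p)\neq\{0\}$, then a suitable extra point lowers its dimension, so $n$ is finite.
For every subspace $V$ and every $k$, analyticity implies that $\dim V(p)$ attains its minimum at almost every $p\in\Lambda^k$.
This gives the first claim.

Choose $V\subseteq W$ of least dimension such that $V(p)\neq\{0\}$ for every $p\in\Lambda^{n-1}$.
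Let $v_k$ be the minimum of $\dim V(p)$ over $\Lambda^k$, and put $t_k:=v_k-v_{k+1}$.
The space
\[
E(p,q):=\{df(q):f\in V(p)\}
\]
has dimension $t_k$ for almost every $(p,q)\in\Lambda^k\times\Lambda$.
Since $v_{n-1}>0=v_n$, we have
\[
t=t_0\geq t_1\geq\cdots\geq t_{n-1}\geq1,
\qquad
\dim V=t_0+\cdots+t_{n-1}.
\]

We claim that if $1\leq k\leq n-2$ and $t_k=t_{k+1}$, then $t_k=t$.
For almost every $(p,q)\in\Lambda^{k+1}\times\Lambda$, deleting any one entry of $p$ leaves $E(p,q)$ unchanged, because the space can only grow and its dimension stays the same.
By exchanging entries one at a time, we obtain $E(p,q)=E(p',q)$ for almost every $(p,p',q)\in\Lambda^k\times\Lambda^k\times\Lambda$.
Fix $p'$ such that this equality and $\dim E(p',q)=t_k$ both hold for almost every $(p,q)$, and define the subspace
\[
V':=\{f\in V:df(q)\in E(p',q)\text{ for almost every }q\in\Lambda\}.
\]
Then $t(V')\leq t_k$, and $V(p)\subseteq V'$ for almost every $p\in\Lambda^k$.
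It follows that $V'(p)=V(p)\neq\{0\}$ for almost every $p\in\Lambda^{n-1}$, and hence $V'(p)\neq\{0\}$ for every $p\in\Lambda^{n-1}$.
Minimality forces $V'=V$, which proves the claim.

Downward induction on $k$ now gives $t_k\geq\min\{t,n-k\}$.
Summing yields $\dim V\geq tn-\binom{t}{2}$, which rearranges to \eqref{eq.count}.
\end{proof}

\begin{lemma}
\label{lem.slice}
Let $V$ be a nonzero subspace of $W_{\mathrm{lin}}$, and put $t:=t(V)$.
There is an integer $j$ with $0\leq j\leq\min\{\delta(M),d-t\}$ such that
\[
\dim V\leq(t+j)\cdot\min\{d,\,d+1-j\}.
\]
In particular, if $\delta(M)=0$, then $\dim V\leq td$.
\end{lemma}

\begin{proof}
We will show that a member of $V$ is determined by its values on a small slice of $\Lambda$.
Choose $q=(x,z)\in\Lambda$ at which $d\pi$ has rank $d-\delta(M)$, the differentials of $V$ span $t$ dimensions, and some member of $V$ is nonzero.
In particular, $z\neq0$.
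Let $K\subseteq T_q\Lambda$ be the common kernel of these differentials, so that $\dim K=d-t$.
Since each $f\in V$ is linear in $z$, the tangent vector $e:=(0,z)$ satisfies $df(e)=f(q)$, and so $e\notin K$.
The space
\[
L:=\{(\dot x,\dot z)\in T_q\Lambda:\dot z\in\R z\}=\ker d\pi(q)\oplus\R e
\]
has dimension $\delta(M)+1$.
Hence $j:=\dim(K\cap L)\leq\min\{\delta(M),d-t\}$.
Moreover, the map $(\dot x,\dot z)\mapsto\dot x$ is injective on $K\cap L$, since its kernel in $L$ is $\R e$.

The image of $K$ under $(\dot x,\dot z)\mapsto\dot z\bmod\R z$ has dimension $d-t-j$.
Choose a subspace $Y\ni z$ of $\R^d$ such that $Y/\R z$ is complementary to this image in $\R^d/\R z$.
Then $\dim Y=t+j$.
Also choose an affine subspace $X\ni x$ of dimension $d-j$ whose direction is complementary to $\{\dot x:(\dot x,\dot z)\in K\cap L\}$.
Now consider the following $d$ functions on $\Lambda$:
\begin{itemize}
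\item
$t$ members $f_1,\ldots,f_t$ of $V$ with independent differentials at $q$,
\item
$d-t-j$ linear functions of $z$ that cut out $Y$, and
\item
$j$ affine functions of $x$ that cut out $X$.
\end{itemize}
A tangent vector at $q$ that is annihilated by the differentials in the first group lies in $K$.
The second group then forces it into $K\cap L$, and the third forces it to be zero.
These functions are therefore coordinates on a box around $q$.

By the maximality of $t$, every $f\in V$ satisfies $df\in\operatorname{span}\{df_i\}_{i\in[t]}$ throughout the box, so $f$ depends only on the first $t$ coordinates there.
If $f$ vanishes on $\Lambda\cap(X\times Y)$, where the remaining coordinates are zero, then it vanishes on the box, and hence on $\Lambda$.
Thus restriction to $\Lambda\cap(X\times Y)$ is injective on $V$.
Each such restriction comes from a bilinear form on $\operatorname{span}(X)\times Y$, and $\dim\operatorname{span}(X)\leq\min\{d,d+1-j\}$.
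\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Apply Lemma~\ref{lem.stationary} to $W:=W_{\mathrm{lin}}$ to obtain $n$, $V$ and $t$.
For almost every $\{x_i\}_{i\in[n]}\in M^n$, there exist $z_i\in N_{x_i}M$ such that $W(\{(x_i,z_i)\}_{i\in[n]})=\{0\}$.
If a normal velocity $\nu$ of the family $(Z,x)\mapsto Zx$ at $Z=\operatorname{id}$ has a double zero at each $x_i$, then $z^\top\nu(x)$ is a member of $W$ with a critical point at each $(x_i,z_i)$, and so $\nu\equiv0$.
Thus $(\operatorname{id},\{x_i\}_{i\in[n]})$ is rigid.
By a linear change of coordinates, so is $(Z,\{x_i\}_{i\in[n]})$ for every $Z$.
Lemma~\ref{lem.upper} gives $n^\bullet([M])\leq n+1$, and it remains to bound $n$.

Suppose $t=1$.
Then $df\wedge dg=0$ for all $f,g\in V$.
Contracting with the vector field $(0,z)$ gives $f\,dg=g\,df$, so $f$ and $g$ are proportional.
Thus $\dim V=1$, and \eqref{eq.count} gives $n\leq1$.

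Now suppose $t\geq2$, and take $j$ from Lemma~\ref{lem.slice}.
If $j=0$, then \eqref{eq.count} gives $n\leq d+\frac{d-1}{2}$, which proves (a).
If $j\geq1$, put $m:=d+1-j$, so that $2\leq t\leq m$ and
\[
n\leq m+\frac{jm}{t}+\frac{t-1}{2}.
\]
The right-hand side is convex in $t$, and its value at $t=2$ exceeds its value at $t=m$ by $\frac12(j-1)(m-2)\geq0$.
Therefore,
\[
n\leq\tfrac12(j+2)(d+1-j)+\tfrac12.
\]
As a function of a real variable $j$, this bound increases until $j=\frac{d-1}{2}$, where it attains its maximum $\frac18(d+3)^2+\frac12$.
At $j=1$, it already exceeds our bounds for $t=1$ and for $j=0$.
Parts (b) and (c) follow.
\end{proof}

For compact homogeneous manifolds, the estimator does not need to be told $[M]$.
There are only countably many groups to try, and the choice of orbit adds few parameters.

\begin{theorem}
\label{thm.orbits}
The class $\mathcal{H}_d$ of all compact homogeneous manifolds in $\R^d$ satisfies
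\[
n^\bullet(\mathcal{H}_d)\leq\tfrac32d+1.
\]
\end{theorem}

\begin{proof}
The closed subgroups of a compact Lie group fall into countably many conjugacy classes~\cite[Section~1.7]{Palais}.
Choose a representative $G$ of each class of closed connected subgroups of $\operatorname{O}(d)$, and a representative $H$ of each class of proper closed subgroups of $G$.
Among the vectors fixed by $H$, those $y$ with $\dim Gy=\dim G/H$ form an open set $U$.
Whenever $U$ is nonempty, we obtain a family
\[
\Psi\colon(\GL(d)\times U)\times G/H\to\R^d,
\qquad
\Psi(Z,y,gH):=Zgy.
\]
This is our countable list.

Take $M\in\mathcal{H}_d$.
The linear automorphisms of $\operatorname{span}(M)$ that preserve $M$ form a compact group, which we extend by the identity on a complement.
Hence $M$ is an orbit of a compact connected subgroup of $\GL(d)$, and this subgroup is conjugate to one of our groups $G$.
After moving the base point along the orbit, we may write $M=ZGy$, where the stabilizer of $y$ is one of our groups $H$.
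Then $\Psi(Z,y,\cdot)$ identifies $G/H$ with $M$.

Let $W$ be the space of functions $z^\top\nu(x)$ on $\Lambda$, where $\nu$ ranges over the normal velocities at $(Z,y)$.
The directions $(\dot Z,0)$ contribute $W_{\mathrm{lin}}$, and the direction $(0,y)$ has the same velocity as $(Z,0)$.
Thus $\dim W/W_{\mathrm{lin}}\leq d-1$.
Take $n$, $V$ and $t$ from Lemma~\ref{lem.stationary}.
Since $\delta(M)=0$, applying Lemma~\ref{lem.slice} to $V\cap W_{\mathrm{lin}}$ gives $\dim V\leq td+d-1$.
If $t=1$, then $n\leq1$ as before.
Otherwise,
\[
n\leq d+\frac{d-1}{t}+\frac{t-1}{2}<\frac{3d+1}{2},
\]
where by convexity, the last inequality need only be checked at $t=2$ and $t=d$.
Hence $n\leq\lfloor3d/2\rfloor$.
As in the previous proof, almost every sample of size $n$ is rigid, and adding points preserves rigidity.
Now apply Lemma~\ref{lem.upper} with $\lfloor3d/2\rfloor$ points.
\end{proof}

In both theorems, Algorithm~\ref{alg} identifies $M$ itself along with its Lie algebra.

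\section{Lower bounds for every estimator}

Lie PCA is given the dimensions of $M$ and $\sym(M)$.
Both dimensions are constant in each family below, so our lower bounds also hold for estimators that know them.
We begin by showing that homogeneity cannot be dropped from Theorem~\ref{thm.orbits}.
Without it, no estimator saves more than $d-1$ samples over Lie PCA in the worst case.

\begin{theorem}
\label{thm.compact}
The class $\mathcal{S}_d$ of all compact manifolds $M$ in $\R^d$ with $\sym(M)\neq\{0\}$ satisfies
\[
d^2-d\leq n^\bullet(\mathcal{S}_d)\leq d^2-1.
\]
\end{theorem}

\begin{proof}
The estimator \eqref{eq.kernel} gives the upper bound.
For the lower bound, let $A$ be block diagonal with blocks $[\begin{smallmatrix}0&-k\\k&0\end{smallmatrix}]$ for $1\leq k\leq\lfloor d/2\rfloor$, followed by a zero if $d$ is odd.
Then $G:=\{e^{sA}:s\in\R\}$ is a circle that acts freely on an open dense subset of $S^{d-1}$.
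Since $A$ has distinct eigenvalues, the commutators $[B,A]$ form a space of dimension $d^2-d$.
This space does not contain $A$, because $\operatorname{tr}(A[B,A])=0\neq\operatorname{tr}(A^2)$.
For each $G$-invariant polynomial $p$, consider the $G$-invariant compact hypersurface
\[
M_p:=\{e^{p(u)}u:u\in S^{d-1}\}.
\]

First, we arrange that $M_p$ has no further continuous symmetries.
If $B\notin\R A$, then $Bw\notin\R Aw$ for almost every $w$.
Otherwise, by analyticity, $Bw=\lambda(w)Aw$ whenever $Aw\neq0$.
Considering $w+w'$ then shows that $\lambda(w)=\lambda(w')$ whenever $Aw$ and $Aw'$ are independent, and so $B\in\R A$.
We can therefore choose, one at a time, points $w_1,\ldots,w_{d^2-1}\in S^{d-1}$ in distinct free orbits and linear hyperplanes $H_i$ such that $Aw_i\in H_i$, $w_i\notin H_i$, and
\begin{equation}
\label{eq.hyperplanes}
\{B:Bw_i\in H_i\text{ for every }i\}=\R A.
\end{equation}
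(At each step, take some $B\notin\R A$ that satisfies the previous conditions, and choose $w_i$ and $H_i$ so that $Bw_i\notin H_i$.)

By an admissible jet at $u\in S^{d-1}$, we mean a value together with a differential on $T_uS^{d-1}$ that annihilates $Au$.
Since the $w_i$ lie in distinct free orbits, smooth $G$-invariant functions realize every choice of admissible jets at these points.
By approximating in $C^1$ and averaging over $G$, invariant polynomials realize a dense linear subspace of these choices, and hence all of them.
Let $\mathcal{P}$ be a finite-dimensional space of invariant polynomials that does so.
Since surjectivity is an open condition, $\mathcal{P}$ also realizes all admissible jets at nearby tuples.

When $p(w)=0$, we have $T_wM_p=\{v+dp(v)w:v\perp w\}$.
Hence some $p_0\in\mathcal{P}$ satisfies $p_0(w_i)=0$ and $T_{w_i}M_{p_0}=H_i$ for every $i$.
The $d^2-1$ equations in \eqref{eq.hyperplanes} are independent, and they remain so under perturbation.
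Thus $\sym(M_p)=\R A$ for all $p$ in a neighborhood $U$ of $p_0$ in $\mathcal{P}$.

We now apply Lemma~\ref{lem.lower}(a) with $n:=d^2-d-1$ to the family $\Psi(Z,p,u):=Ze^{p(u)}u$ with $\Theta:=\GL(d)\times U$, for which $\sigma(Z,p)=\R\,ZAZ^{-1}$.
Fix $(Z,p)\in\Theta$ and points $u_i$ near $w_i$ for $i\in[n]$.
At $x=e^{p(u)}u$, the vector $x$ is not tangent to $M_p$, so each matrix $B$ defines a function $\varphi_B$ on the sphere by
\[
Bx\equiv\varphi_B(u)\,x\mod T_xM_p.
\]
The normal velocity in the direction $(ZB,\dot p)$ is $(\varphi_B+\dot p)\,Zx$.
For $g\in G$, we have $\varphi_B(gu)=\varphi_{g^{-1}Bg}(u)$, so the derivative of $\varphi_B$ along $Au$ equals $\varphi_{[B,A]}(u)$.
Since $n<d^2-d$, there is a nonzero commutator $[B,A]$ with $\varphi_{[B,A]}(u_i)=0$ for every $i\in[n]$.
The jets of $\varphi_B$ at the $u_i$ are then admissible, and some $\dot p\in\mathcal{P}$ cancels them.
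The direction $(ZB,\dot p)$ therefore gives a double zero at every $u_i$, whereas $d\sigma(ZB,\dot p)\neq0$ because $[B,A]\notin\R A$.
\end{proof}

Next, ellipsoids show that Theorems~\ref{thm.upper}(a) and~\ref{thm.orbits} have the right order.
The following should be compared with the $\binom{d+1}{2}$ samples that Lie PCA requires~\cite[Theorem~8]{CMP}.

\begin{proposition}
\label{prop.sphere}
It holds that $n^\bullet([S^{d-1}])=d$.
Consequently, $n^\bullet(\mathcal{H}_d)\geq d$.
\end{proposition}

\begin{proof}
Given $d-1$ points of the sphere, choose $w\neq0$ orthogonal to all of them and put $B:=ww^\top$.
The normal component of $Bx$ is $(w^\top x)^2x$, so Lemma~\ref{lem.lower}(b) gives the lower bound.
Conversely, on the ellipsoid $\{x:x^\top Qx=1\}$, the normal vector $z_i$ at $x_i$ with $z_i^\top x_i=1$ equals $Qx_i$.
Hence any $d$ linearly independent samples determine $Q$.
\end{proof}

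Finally, we show that compactness cannot be dropped from Theorem~\ref{thm.orbits}, and that the bounds in Theorem~\ref{thm.upper}(b) and~(c) are sharp to first order.
The idea is to let a linear deformation encode a trigonometric polynomial of high degree, of which each sample reveals just one value and one derivative.

\begin{theorem}
\label{thm.defect}
\leavevmode
\begin{itemize}
\item[(a)]
For each integer $\delta$ with $0\leq\delta\leq d-4$, some homogeneous manifold $M$ in $\R^d$ has defect $\delta$ and satisfies $n^\bullet([M])>\frac12(\delta+2)(d-\delta-4)$.
\item[(b)]
If $d\geq6$, then some homogeneous manifold $M$ in $\R^d$ satisfies $n^\bullet([M])>\frac18(d-2)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $\mathcal{T}_k$ denote the space of real forms of degree $k$ in $(\cos s,\sin s)$.
It has dimension $k+1$, and it consists of the real trigonometric polynomials with frequencies in $\{-k,-k+2,\ldots,k\}$.
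Put
\[
k:=\delta+1,
\qquad
b:=\Big\lfloor\frac{d-\delta-2}{2}\Big\rfloor,
\qquad
\omega_j:=1+2(k+1)(j-1),
\qquad
\gamma(\tau):=\{e^{\mathrm{i}\omega_j\tau}\}_{j\in[b]},
\]
and define
\[
M:=\{(\gamma(\tau),p):\tau\in\R,~p\in\mathcal{T}_k,~p(\tau)=0\}\subseteq\C^b\times\mathcal{T}_k\cong\R^{2b+k+1}.
\]
Since $\omega_1=1$, the curve $\gamma$ is an embedded circle.
The set $M$ is a vector bundle over this circle, so it is a closed, connected analytic submanifold.
If $2b+k+1=d-1$, we append a zero coordinate, which affects neither the defect nor the argument below.

First, we check that $M$ is homogeneous.
Multiplying each coordinate $w_j$ of $\C^b$ by $e^{\mathrm{i}\omega_j\alpha}$ and replacing $p(s)$ with $p(s-\alpha)$ preserves $M$ and shifts $\tau$ by $\alpha$.
For $q\in\mathcal{T}_{k-1}$, the linear map
\[
(w,p)\mapsto\big(w,~p(s)+\operatorname{Im}(\overline{w}_1e^{\mathrm{i}s})\,q(s)\big)
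\]
acts on $M$ by adding $\sin(s-\tau)q(s)$ to $p$.
Every member of $\mathcal{T}_k$ that vanishes at $\tau$ is divisible by $\sin(s-\tau)$, so these maps are transitive on each fiber.

Next, we compute the defect.
The tangent vectors at $(\gamma(\tau),p)$ are the pairs $(\dot\tau\gamma'(\tau),\dot p)$ with $\dot p(\tau)+\dot\tau p'(\tau)=0$.
Let $\varepsilon_\tau\in\mathcal{T}_k$ represent evaluation at $\tau$.
The normal vectors are then the pairs
\[
(w,\lambda\varepsilon_\tau)
\qquad\text{with}\qquad
\operatorname{Re}\langle w,\gamma'(\tau)\rangle=\lambda p'(\tau).
\]
Since $k\geq1$, the number $p'(\tau)$ takes every real value on the fiber over $\tau$.
Hence the image of $\pi$ lies in $\C^b\times\{\lambda\varepsilon_\tau:\lambda,\tau\in\R\}$ and contains the part with $\lambda\neq0$.
This set has dimension $2b+2$, and so $\delta(M)=k-1=\delta$.

Now take a real linear map $L\colon\C^b\to\mathcal{T}_k$, and put $B(w,p):=(0,Lw)$.
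At $x=(\gamma(\tau),p)$,
\[
Bx\equiv F_L(\tau)\cdot\big(0,\cos^k(s-\tau)\big)\mod T_xM,
\qquad
F_L(\tau):=\big(L\gamma(\tau)\big)(\tau),
\]
and the vector $(0,\cos^k(s-\tau))$ is not tangent to $M$.
As $L$ varies, $F_L$ ranges over the span of the products $\cos(\omega_j\tau)h(\tau)$ and $\sin(\omega_j\tau)h(\tau)$ with $j\in[b]$ and $h\in\mathcal{T}_k$.
This span consists of all real trigonometric polynomials with frequencies in the sets $\pm\omega_j+\{-k,-k+2,\ldots,k\}$.
By our choice of $\omega_j$, it equals $\mathcal{T}_m$, where
\[
m:=\omega_b+k=(k+1)(2b-1)\geq(\delta+2)(d-\delta-4).
\]
Since $\dim\mathcal{T}_m=m+1$, some nonzero $F_L$ has double zeros at any $\lfloor m/2\rfloor$ prescribed values of $\tau$.
Lemma~\ref{lem.lower}(b) gives $n^\bullet([M])\geq\lfloor m/2\rfloor+1>m/2$.

For (b), take $\delta:=\lfloor d/2\rfloor-3$.
By (a), the integer $2n^\bullet([M])$ exceeds $\lfloor(d-2)^2/4\rfloor$, and so it exceeds $(d-2)^2/4$.
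\end{proof}

\section{Application to rounding}

Lie PCA is derived in~\cite{CMP} by relaxing a program over Lie algebras of dimension $\ell:=\dim\sym(M)$, and the authors propose rounding its output back to a Lie algebra.
With exact tangent spaces, the minimizers of the unrelaxed program are the $\ell$-dimensional Lie algebras contained in \eqref{eq.kernel}.
One might hope that solving this program would attain the linear bound in Theorem~\ref{thm.orbits}.
The next example shows that it does not.

\begin{proposition}
For every $d\geq7$, there exists $M\in\mathcal{H}_d$ such that for every sample of size $n\leq\frac16(d^2-d)-2$, the space \eqref{eq.kernel} contains an $\ell$-dimensional Lie algebra that intersects $\sym(M)$ trivially.
\end{proposition}

\begin{proof}
Write $d=a+2b$ with $|a-d/3|\leq1$, so that $a\geq2$ and $b\geq1$, and put
\[
M:=S^{a-1}\times\{(e^{\mathrm{i}\tau},e^{2\mathrm{i}\tau},\ldots,e^{b\mathrm{i}\tau}):\tau\in\R\}\subseteq\R^a\times\C^b.
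\]
Since $M$ is compact and spans $\R^d$, the group $\Sym(M)$ is compact and acts faithfully on $M$.
Thus $\sym(M)$ has no nonzero nilpotent element.
Also, $\Sym(M)$ is a group of isometries for some metric on the connected $a$-dimensional manifold $M$, so $\ell\leq\binom{a+1}{2}$.

The maps $(v,w)\mapsto(Lw,0)$ with $L\colon\C^b\to\R^a$ real linear form a space of dimension $a(d-a)$ in which all products vanish.
Each of its subspaces is a Lie algebra that intersects $\sym(M)$ trivially.
A sample at $(v,w)$ imposes the single condition $v^\top Lw=0$ on this space.
At least $\ell$ dimensions remain after $n$ samples, since
\[
a(d-a)-\binom{a+1}{2}
=\frac{d^2}{6}-\frac32\Big(a-\frac d3\Big)^2-\frac a2
\geq\frac{d^2-d}{6}-2.
\qedhere
\]
\end{proof}

\section{Discussion}

This paper compared Lie PCA with the best estimator that uses the same data.
Our bounds agree to first order in the first three rows of Table~\ref{table}, but a factor of $3/2$ remains in the last two.
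That factor comes from the term $(t-1)/2$ in \eqref{eq.count}.
We know of no compact example that needs more than $d$ samples, and we ask whether $n^\bullet(\mathcal{H}_d)=d$.
For the class of all homogeneous manifolds, Theorem~\ref{thm.defect} and Lie PCA place the answer between $\frac18(d-2)^2$ and $d^2$, and the constant is open.

Algorithm~\ref{alg} considers only rigid fits, so we have not shown that $M$ is the only member of $\mathcal{H}_d$ consistent with $O(d)$ generic samples.
Such a statement would justify a simpler estimator.
Finally, our upper bounds assume exact data and ignore running time, whereas Lie PCA needs only an eigenvector computation.
Can a stable polynomial-time algorithm learn every compact homogeneous manifold from $O(d)$ samples?

\end{document}
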